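# All Fixed Points of Gaussian Belief Propagation: Galois Group, Reality, and an Exact Sum Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a graph with a single loop, Gaussian belief propagation can be solved with one square root, and each sign of the root gives a fixed point. On an arbitrary connected graph, the generic number of complex fixed points is known to be the number $N$ of generalized loops. We prove three theorems about these fixed points. First, their Galois group is the full symmetric group. This settles a conjecture of Y. Watanabe and shows that a solution by radicals exists only for trees, single loops and figure-eights, with trees attached. Second, in every walk-summable model all complex fixed points are real and nondegenerate, and each is identified by its edge correlations. Third, the true inverse determinant is an explicit weighted sum of its Bethe approximations over all fixed points.

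## 1 Introduction

Belief propagation (BP) estimates marginal distributions by passing messages along the edges of a graph. It is used in decoding, image processing and the solution of sparse linear systems. It is exact on trees. On other graphs, the output of loopy belief propagation (LBP) is a solution of nonlinear equations, and these equations generally have many solutions.

For Gaussian distributions, LBP gives the true means when it converges [1], and it converges on walk-summable models [2]. The error in the determinant can be expanded around one fixed point [3][4]. Nishiyama and S. Watanabe [5] solved the equations on a single loop and expressed the error through one parameter $\epsilon$. For general graphs they obtained equations with an undetermined sign in front of each square root, and expanded the solution whose signs are all positive. Recently Y. Watanabe [6] proved that a generic model has one complex fixed point for each generalized loop, and that these are analytic continuations of one another. He conjectured that their monodromy group is the full symmetric group [6, Conjecture 16.1].

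In this paper, we study three features of the single-loop solution. It has a closed form, both of its branches are real in the walk-summable case, and it is exactly related to the true distribution. We show that the first feature extends to only one further family of graphs, whereas the other two extend to every graph.

The first result explains why exact analyses of LBP have not gone much beyond a single loop. The other two show that the fixed points which are usually discarded have a regular structure and carry information about the true distribution.

Section **2** reviews the fixed-point equations, section **3** states the results, and section **4** concludes. The proofs are in the Appendix.

## 2 Belief Propagation

We recall Gaussian LBP in section **2.1**, its polynomial form in section **2.2**, and the number of its fixed points in section **2.3**.

### 2.1 Gaussian Belief Propagation

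Let the target density be $p(\mathbf x)\propto\exp(-\frac12\mathbf x^TS\mathbf x)$ on $\mathbb R^d$, where $S=(s_{i,j})$. Its graph has an edge $e=\{ij\}\in B$ whenever $i\ne j$ and $s_e\equiv s_{i,j}\neq0$. We assume throughout that the graph is connected and $d\ge2$. Let $\mathcal N_i$ be the set of neighbors of $i$. In the notation of [5], the messages satisfy

$$\tilde\lambda_{i\to j}=-\frac{s_{i,j}^2}{s_{i,i}+\sum_{k\in\mathcal N_i\setminus\{j\}}\tilde\lambda_{k\to i}}.\tag{1}$$

The approximate marginals have inverse variances and inverse covariance matrices

$$\Lambda_i=s_{i,i}+\sum_{k\in\mathcal N_i}\tilde\lambda_{k\to i},\qquad \tilde S_{i,j}=\begin{pmatrix}\Lambda_i-\tilde\lambda_{j\to i}&s_{i,j}\\ s_{i,j}&\Lambda_j-\tilde\lambda_{i\to j}\end{pmatrix}.$$

A *fixed point* means a complex solution of eqs.(1) with all $\Lambda_i\ne0$, so that the variances $v_i=1/\Lambda_i$ are finite. Let $J$ be the Jacobian matrix of the right side of eqs.(1). The fixed point is *nondegenerate* if $\det(I-J)\neq0$.

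### 2.2 Polynomial Form

Eqs.(1) give $\tilde\lambda_{i\to j}\Lambda_i=\tilde\lambda_{j\to i}\Lambda_j$. Hence $y_e=-\tilde\lambda_{i\to j}/\Lambda_j$ does not depend on the direction of $e$. By substitution, the fixed points correspond bijectively to the solutions of

$$s_{i,i}v_i=1+\sum_{e\ni i}y_e,\qquad y_e(1+y_e)=s_e^2v_iv_j\tag{2}$$

with all $v_i\ne0$. This form is used in [6]. Solving for $y_e$ gives the equations with undetermined signs in [5, Theorem 3].

Put $\tau_e=s_e^2/(s_{i,i}s_{j,j})$ and $L_i=1+\sum_{e\ni i}y_e$. The fixed points are then the solutions of

$$f_e(y)\equiv y_e(1+y_e)-\tau_eL_iL_j=0,\qquad e=\{ij\}\in B,\tag{3}$$

with all $L_i\ne0$. The correlation coefficient of the approximate marginal on $e$, and the Bethe approximation of $\det S$, are

$$r_e=-\frac{s_e\sqrt{v_i}\sqrt{v_j}}{1+y_e},\qquad \Phi=\prod_{\{ij\}\in B}\det\tilde S_{i,j}\prod_i\Lambda_i^{1-|\mathcal N_i|}=\frac{\prod_e(1+y_e)}{\prod_iv_i}.\tag{4}$$

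Here one square root is chosen at each node. We have $r_e^2=y_e/(1+y_e)$.

### 2.3 Generalized Loops

For $F\subset B$, let $\deg_F(i)$ be the number of edges of $F$ at $i$. The set $F$ is a *generalized loop* [7] if no node has $\deg_F(i)=1$. Let $N$ be the number of generalized loops, including the empty set. Outside a proper algebraic subset of matrices, there are exactly $N$ fixed points, all nondegenerate [6, Theorem 2]. For example, $N=2$ for a single loop, $N=5$ for a square with one diagonal, and $N=15$ for the complete graph on four nodes.

A union of generalized loops is a generalized loop. Therefore every edge set contains a largest one, which we call its *core*.

## 3 Main Results

Section **3.1** determines when a closed form exists. Section **3.2** describes all fixed points of walk-summable models. Section **3.3** recovers the true determinant from the fixed points.

### 3.1 On the Existence of Closed-Form Solutions

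Here we fix the graph and regard the diagonal and edge entries of $S$ as independent variables.

**Theorem 1.** *For every connected graph, the Galois group of the fixed points over the field of rational functions of $S$ is the symmetric group $\mathfrak S_N$. Moreover, for every $S$ outside a proper algebraic subset, analytic continuation in $z$ induces every permutation of the $N$ fixed points of $S-zI$.*

The proof allows parallel edges, so the second assertion is the conjecture of [6] for connected multigraphs. Transitivity was proved in [6], as was the degree in the next corollary when there are at least two independent loops.

**Corollary 1.** *Each $\Lambda_i$ is an algebraic function of $S$ of degree $N$. It can be expressed by radicals if and only if the core of $B$ is empty, a cycle, or a figure-eight (two cycles with exactly one common node).*

The first two cases are those solved in [5], and the third leads to a quartic. For every other graph, starting with the square with one diagonal, there is no formula by radicals for the variances computed by LBP.

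### 3.2 On Walk-Summable Models

A model is *walk-summable* [2] if $s_{i,i}>0$ and the symmetric matrix $A$, with entries $\sqrt{\tau_e}$ on the edges and zero elsewhere, has spectral radius less than one. For a real fixed point, we define its *label* as

$$\text{the core of }\{e:r_e^2>1\}=\{e:y_e<-1\}.$$

The fixed point computed by LBP has label $\emptyset$.

**Theorem 2.** *Let $S$ be walk-summable.*

1. *Every complex fixed point is real and nondegenerate.*
2. *Distinct fixed points have distinct labels.*
3. *If $S$ lies outside a proper algebraic subset, every generalized loop is the label of exactly one fixed point.*

*Conversely, suppose that the graph has no node of degree one and that $S$ has positive diagonal. If some real fixed point has label $B$, then $S$ is walk-summable.*

For sufficiently weak interactions, reality follows from the implicit function theorem. Uniqueness of the positive fixed point is proved in [6], where a branch with all variances negative is also studied. Theorem 2 treats all fixed points on the whole walk-summable region.

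The threshold cannot be raised. Consider a triangle with unit diagonal and off-diagonal entries $s\in(\frac12,1)$. It is positive definite, and $A$ has spectral radius $2s$. The parameter of [5] satisfies $\epsilon<-1$, so both fixed points are non-real.

### 3.3 Exact Summation over the Fixed Points

Call $T\subset B$ *even* if all $\deg_T(i)$ are even. For a fixed point, put

$$\mathcal I=\sum_{T\text{ even}}\ \prod_{e\in T}r_e.$$

This does not depend on the square roots chosen in eq.(4). It is the high-temperature polynomial of the Ising model with edge weights $r_e$.

**Theorem 3.** *If $S$ has $N$ nondegenerate fixed points, then*

$$\frac1{\det S}=\sum_{\text{fixed points}}\frac{\mathcal I}{\det(I-J)}\cdot\frac1\Phi.\tag{5}$$

*If the off-diagonal entries are multiplied by $s\to0$, the term with label $F$ is $O(s^{|F|})$.*

Each term is computed from its own fixed point. In contrast, the expansions in [3][4] use a single fixed point. For discrete models on certain graphs, it is shown in [8] that the Bethe values at all complex fixed points determine the partition function.

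The fixed points do not depend on the signs of the $s_e$, and the average of $\mathcal I$ over these signs is one. Also, $(S^{-1})_{ii}=\partial\log\det S/\partial s_{i,i}$. This gives the following.

**Corollary 2.** *Under the same hypothesis, let $S^\sigma$ be obtained by multiplying the $s_e$ by independent uniform signs. Then*

$$(S^{-1})_{ii}=-\frac{\partial}{\partial s_{i,i}}\log\sum_{\text{fixed points}}\frac{\mathcal I}{\Phi\det(I-J)},\qquad \mathbb E\,\frac1{\det S^\sigma}=\sum_{\text{fixed points}}\frac1{\Phi\det(I-J)}.$$

For example, take a walk-summable single loop. Let $\Phi$ and $\rho=\prod_er_e$ belong to the usual fixed point. The other fixed point is $(-v,-1-y)$, with values $\Phi\rho^2$ and $1/\rho$. Eq.(5) becomes

$$\frac1{\det S}=\frac{1+\rho}{\Phi(1-\rho^2)^2}+\frac{\rho(1+\rho)}{\Phi(1-\rho^2)^2}=\frac1{\Phi(1-\rho)^2}.$$

The factor $\sqrt{1+\epsilon}$ of [5] equals $(1+\rho)/(1-\rho)$. Thus the accuracy on a single loop is governed by the relative weight $\rho$ of the second fixed point.

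## 4 Conclusion and Future Works

The fixed points of Gaussian LBP have the largest possible Galois group, and a solution by radicals exists only for three families of graphs. Nevertheless, in walk-summable models they are all real and are classified by their correlations. Their weighted sum gives the true inverse determinant. Remaining problems are to bound the error of truncating eq.(5) uniformly in the size of the graph, and to treat vector-valued nodes.

## Appendix: Proofs

### A.1 Preliminaries

In Lemma 1 and section A.2 we allow parallel edges and self-loops in eqs.(2) and (3). A self-loop at $i$ is counted twice in $L_i$ and in degrees.

Let $U\subset\mathbb C^B$ be the set of $\tau$ for which eqs.(3) have $2^{|B|}$ simple solutions. By Bézout's inequality there are then no others. The set $U$ is open and constructible, hence Zariski open, and the solutions form a covering of $U$.

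We have $0\in U$, with solutions $-\mathbf 1_F$ for $F\subset B$. Let $y^F(\tau)$ be the holomorphic solution with $y^F(0)=-\mathbf 1_F$. For $H\subset B$, let $\Gamma_H$ be the group of permutations of these germs obtained along closed paths in $U\cap\{\tau_e=0\text{ for }e\notin H\}$.

Part (a) below and the case $H=B$ of part (b) are essentially due to [6].

**Lemma 1.** *(a) If $\deg_F(i)=1$, then $L_i(y^F)\equiv0$. Hence $\Gamma_H$ preserves the set of generalized loops. There are at most $N$ fixed points for $\tau\in U$, and exactly $N$ outside a proper algebraic subset.*

*(b) Two generalized loops $F,F'$ lie in the same orbit of $\Gamma_H$ if and only if $F\setminus H=F'\setminus H$.*

*Proof.* (a) Freeze $y_e=-\mathbf 1_F(e)$ for $e\ni i$. Then $L_i=0$, and the equations of these edges hold. Solve the other equations by the implicit function theorem. By uniqueness the result is $y^F$.

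If instead $F$ is a generalized loop, then $L_i=1-\deg_F(i)\neq0$ at $\tau=0$ for every $i$. Whether $\prod_iL_i$ vanishes identically is preserved by continuation. The product of $\prod_iL_i$ over the $N$ remaining branches is a rational function which is nonzero at $0$. The assertions follow.

(b) Along the paths defining $\Gamma_H$, each $y_e$ with $e\notin H$ stays in $\{0,-1\}$, so it is constant.

Conversely, fix these values. The solutions with all $L_i\ne0$ are parametrized by $(y_e)_{e\in H}$ in a Zariski open set, through $\tau_e=y_e(1+y_e)/(L_iL_j)$. This set is connected. A path in it from $-\mathbf 1_F$ to $-\mathbf 1_{F'}$ projects to the required closed path. ∎

**Lemma 2.** *At a fixed point,*

$$\det\frac{\partial f}{\partial y}=\frac{\prod_e(1+y_e)^2}{\prod_iL_i}\det(I-J).\tag{6}$$

*Proof.* Both sides are rational in $y$, so we may assume $1+2y_e\ne0$. Put $c_e=y_e(1+y_e)/(1+2y_e)$, and let $E$ be the unsigned node-edge incidence matrix. Then

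$$\partial f/\partial y=\operatorname{diag}(1+2y)\,\big[I-\operatorname{diag}(c)E^T\operatorname{diag}(L)^{-1}E\big].$$

Its determinant is $\det M\prod_e(1+2y_e)/\prod_iL_i$, where $M=\operatorname{diag}(L)-E\operatorname{diag}(c)E^T$. With $u_e=r_e^2$, the entries of $M$ are

$$M_{ii}=1+\sum_{e\ni i}\frac{u_e^2}{1-u_e^2},\qquad M_{ij}=-\frac{u_e}{1-u_e^2}.$$

The nonzero entries of $J$ are $J_{i\to j,\,k\to i}=u_{\{ij\}}\Lambda_j/\Lambda_i$ for $k\ne j$. So $J$ is diagonally similar to the non-backtracking matrix with weights $u_e$. The weighted Ihara formula [9] gives $\det(I-J)=\det M\prod_e(1-u_e^2)$. Finally, $1-u_e^2=(1+2y_e)/(1+y_e)^2$. ∎

In particular, the nondegenerate fixed points are exactly those which are simple solutions of eqs.(3).

### A.2 Proof of Theorem 1 and Corollary 1

Let $\Gamma$ be the action of $\Gamma_B$ on the generalized loops. This monodromy group is the Galois group over $\mathbb C(\tau)$ [10]. Write $a_i=s_{i,i}$ and $t_e=s_e^2$. Since $\mathbb C(a,t)$ is purely transcendental over $\mathbb C(\tau)$, the Galois group over $\mathbb C(a,t)$ is also $\Gamma$. Following the usual strategy [10], we show that $\Gamma$ is doubly transitive and contains a transposition.

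**Step 1: removing nodes of degree one and two.** Suppose $k$ has only the edge $e=\{ik\}$. Eqs.(2) with $v_k\neq0$ give

$$y_e=t_ev_i/a_k,\qquad v_k=1/a_k+t_ev_i/a_k^2.\tag{7}$$

So we can delete $k$ and subtract $t_e/a_k$ from $a_i$, as in [5, section 3.2].

Suppose $k$ has degree two, with edges $1=\{ik\}$ and $2=\{kj\}$, where $i=j$ is allowed. Subtracting their equations and using $a_kv_k=1+y_1+y_2$, we obtain

$$y\equiv y_1-\frac{t_1v_i}{a_k}=y_2-\frac{t_2v_j}{a_k},\qquad y(1+y)=\frac{t_1t_2}{a_k^2}v_iv_j.\tag{8}$$

So we can replace the two edges by one with parameter $t_1t_2/a_k^2$, subtracting $t_1/a_k$ from $a_i$ and $t_2/a_k$ from $a_j$.

Both operations preserve $N$. The removed unknowns are recovered rationally, and the old parameter field is purely transcendental over the new one. Hence they preserve $\Gamma$.

With at most one independent loop we have $N\le2$, and transitivity suffices. Otherwise we may now assume that all degrees are at least three.

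**Step 2: double transitivity.** The group $\Gamma$ is transitive by Lemma 1. Let $F\neq\emptyset,B$ be a generalized loop. We find an element which fixes $\emptyset$ and sends $F$ to a strictly larger set. By repetition, the stabilizer of $\emptyset$ then sends every nonempty generalized loop to $B$.

Let $V(F)$ be the set of nodes touched by $F$. Start at a node $i\in V(F)$ along an edge outside $F$. Continue without backtracking until the walk reaches $V(F)$ or meets itself. Let $H$ be the set of edges used. Then $F\cup H$ is a generalized loop, and there are three cases.

*(i) $H$ is a path with distinct ends.* By Lemma 1(b), $\Gamma_H$ fixes $\emptyset$, and some element of it sends $F$ to $F\cup H$.

*(ii) $H$ is a nonempty path followed by a cycle $C$.* The two orbits of $\Gamma_H$ in question are $\{\emptyset,C\}$ and $\{F,F\cup C,F\cup H\}$. The stabilizer of $\emptyset$ in $\Gamma_H$ has index two. It is therefore either transitive on the second orbit or splits it into two equal parts. Since three is odd, it is transitive.

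*(iii) $H$ is a cycle meeting $V(F)$ only at $i$.* The orbits are $\{\emptyset,H\}$ and $\{F,F\cup H\}$. Set the parameters of the edges outside $H$ to zero, and reduce $H$ to a self-loop by eq.(8). On both orbits the equations become

$$av_i=1-k+2y,\qquad y(1+y)=tv_i^2,$$

with the same $a$ and $t$. Here $k=0$ on the first orbit and $k=\deg_F(i)\ge2$ on the second. Thus $(av_i+k)^2=1+4tv_i^2$, with discriminant $4\{a^2+4(k^2-1)t\}$.

The product of the two discriminants is not a square in $\mathbb C(a,t)$, nor in a purely transcendental extension of it. So the two orbits define different quadratic extensions. Hence some element of $\Gamma_H$ fixes $\emptyset$ and exchanges $F$ with $F\cup H$.

**Step 3: a transposition.** First suppose that the graph has one node, and choose a self-loop $e$. Put $\tau_e=\theta$ and all other parameters equal to zero. For each $F\subset B\setminus\{e\}$ we get the quadratic $y(1+y)=\theta(2y+1-k)^2$, where $k=2|F|$. Its discriminant is $1+4\theta(k^2-1)$. The largest $k$ is at least two and occurs for only one $F$. A small circle around the corresponding root $\theta<0$ gives a transposition.

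Otherwise choose an edge $e=\{ij\}$ with $i\ne j$, and put $F_0=B\setminus\{e\}$. Write $\tau_e=\theta$, and let $\tau'$ denote the other parameters. At $\tau'=0$, each $F\subset F_0$ gives the quadratic

$$y(1+y)=\theta(y-\alpha)(y-\beta),\qquad \alpha=\deg_F(i)-1,\quad\beta=\deg_F(j)-1,\tag{9}$$

for $y=y_e$. Its discriminant is $1+2\theta(\alpha+\beta+2\alpha\beta)+\theta^2(\alpha-\beta)^2$, which vanishes when

$$-1/\theta=\alpha+\beta+2\alpha\beta\pm2\sqrt{\alpha(\alpha+1)\beta(\beta+1)}.\tag{10}$$

If $\alpha=-1$ or $\beta=-1$, the right side is nonpositive. For $F_0$, both $\alpha$ and $\beta$ are maximal and at least one. The right side of eq.(10) is largest only for these values and the plus sign.

Let $\theta_0<0$ be the corresponding root. At $\theta_0$, eq.(9) has a double root $y_0$ exactly when $F$ contains all edges of $F_0$ at $i$ and $j$. Call such sets $F$ *full*. For them $L_iL_j\ne0$ at $y_0$, since $y=\alpha$ and $y=\beta$ are not roots of eq.(9).

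For full $F$, solve the equations of the edges in $F_0$ near $-\mathbf 1_F$, as functions of $(y,\tau')$ near $(y_0,0)$. The remaining equation is

$$\theta=R_F(y,\tau')\equiv\frac{y(1+y)}{L_iL_j}.$$

The function $R_F(\cdot,0)$ is the same for all full $F$ and has a nondegenerate critical point at $y_0$. Let $\theta_F(\tau')$ be the nearby critical value of $R_F(\cdot,\tau')$. It is holomorphic, and the two local solutions are exchanged when $\theta$ goes around it. We claim that

$$\theta_F\not\equiv\theta_{F_0}\quad\text{for every full }F\ne F_0.\tag{11}$$

Take a shortest path $l_0,\dots,l_n$ from $\{i,j\}$ to a node touched by $F_0\setminus F$. Then $n\ge1$, and the edges $e_1,\dots,e_n$ of the path lie in $F$. Set their parameters equal to $\eta$, and the rest of $\tau'$ equal to zero. With $w_m=1+y_{e_m}=O(\eta)$, the equations are

$$w_m(w_m-1)=\eta L_{l_{m-1}}L_{l_m},\qquad m=1,\dots,n.$$

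The systems for $F$ and $F_0$ differ only in the constant term of $L_{l_n}$, by an integer $\kappa\ne0$.

Let $\delta$ denote the difference between their solutions at the same $y$, and put $\delta w_{n+1}=\kappa$. Then $\delta L_{l_0}=\delta w_1$, and $\delta L_{l_m}=\delta w_m+\delta w_{m+1}$ for $m\ge1$. Subtracting the equations successively for $m=1,\dots,n$ gives

$$\delta w_m=-\eta\,\big(L^0_{l_{m-1}}+O(\eta)\big)\,\delta w_{m+1},$$

where $L^0$ is the value at $\eta=0$. These values are nonzero. We checked this for $l_0$, and for $0<m<n$ we have $L^0_{l_m}=1-\deg_B(l_m)$.

It follows that $R_F-R_{F_0}=c(y)\eta^n+O(\eta^{n+1})$ uniformly near $y_0$, with $c(y_0)\ne0$. The two critical points differ by $O(\eta^n)$, which affects the critical values only by $O(\eta^{2n})$. Hence $\theta_F-\theta_{F_0}=c(y_0)\eta^n+O(\eta^{n+1})$. This proves (11).

Now choose a small $\tau'$ at which $\theta_{F_0}$ differs from every other $\theta_F$. The local solutions described above account for all $2^{|B|}$ solutions. A small circle around $\theta_{F_0}(\tau')$ therefore lies in $U$ and exchanges exactly two of them. Both are fixed points, because all $L_l$ are nonzero at the double root belonging to $F_0$.

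Thus $\Gamma$ contains a transposition. By Step 2 it contains every transposition, so $\Gamma=\mathfrak S_N$.

**Step 4: the variable $z$.** Return to the original graph, put $K=\mathbb C(a,t)$, and replace $a_i$ by $a_i-z$. The Galois group over $K(z)$ is $\mathfrak S_N$.

Since $\tau\to0$ as $z\to\infty$, every $y^F$ is a power series in $1/z$ with coefficients in $K$. The splitting field therefore embeds in $K((1/z))$, in which $K$ is algebraically closed. Consequently the group over $\overline K(z)$ is still $\mathfrak S_N$.

As $s_e\in\overline K$, this proves the first assertion. It also shows that the minimal polynomial of a primitive element is absolutely irreducible. By the Bertini–Noether theorem, it remains so under specialization of the coefficients outside a proper algebraic subset. This proves the second assertion. ∎

*Proof of Corollary 1.* Trees have $N=1$, so let $N\geq2$. If $i$ lies on the core of $B$, the branches belonging to $\emptyset$ and to the core have different values of $L_i$ at $\tau=0$. Thus $v_i$ is not rational. By eq.(7), the same holds at every other node.

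A point stabilizer of $\mathfrak S_N$ is a maximal subgroup. So $v_i$ has degree $N$ and Galois group $\mathfrak S_N$, and it is expressible by radicals exactly when $N\le4$.

A graph with $b$ independent loops has $2^b$ even sets, so $N\ge8$ for $b\ge3$. For $b=2$, the core is a figure-eight ($N=4$), three paths with common ends ($N=5$), or two disjoint cycles joined by a path ($N=5$). ∎

### A.3 Proof of Theorem 2

We construct a real solution for each label, and then use Lemma 1 to exclude any others. The nodes not touched by the label are handled by a log-determinant maximization of the kind used in covariance selection [11].

**Lemma 3.** *Let $g>0$. There are continuous real functions $v,\xi_1,\dots,\xi_n$ of $q\in(0,\infty)^n$ such that*

$$\xi_e(1-\xi_e)=q_ev,\qquad gv+\sum_e\xi_e=1,\tag{12}$$

*and the following hold.*

*(a) $\sum_e\xi_e>0$ and $|\xi_e|\le g^{-1}\sqrt{q_e}\sum_h\sqrt{q_h}$.*

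*(b) If $\xi_e>1$, then $v<0$ and $\xi_h<0$ for all $h\ne e$.*

*(c) If $v=0$, then $q_e=g+\sum_{h\ne e}q_h$ for some $e$.*

*Proof.* Put $P=\operatorname{diag}(\omega)+g^{-1}\mathbf 1\mathbf 1^T$. On the set of $\omega\in\mathbb R^n$ where $P$ is positive definite, the function $\log\det P-\sum_eq_e\omega_e$ is strictly concave. It tends to $-\infty$ at the boundary and at infinity. Its unique maximizer depends continuously on $q$, and there $X=P^{-1}$ has diagonal $q$.

Define $\xi=X\mathbf 1/g$ and $v=(1-\sum_e\xi_e)/g$. The diagonal of $PX=I$ and the identity $PX\mathbf 1=\mathbf 1$ give

$$1-\xi_e=\omega_eq_e,\qquad v=\omega_e\xi_e.$$

These imply eqs.(12). Part (a) holds because $X$ is positive definite. Positivity of $P$ gives $\omega_e+\omega_h>0$ for $e\ne h$, and (b) follows.

If $v=0$, then some $\xi_e\ne0$, so $\omega_e=0$. Let $Y$ be a Gaussian vector with inverse covariance $P$. The variables $Y_h$ ($h\ne e$) and $\sum_hY_h$ are then independent, and the last has variance $g$. Computing the variance $q_e$ of $Y_e$ gives (c). ∎

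**Step 1: finiteness.** A solution at infinity of eqs.(3) satisfies $y_e^2=\tau_e\ell_i\ell_j$, where $\ell_i=\sum_{e\ni i}y_e$. With $u_i=|\ell_i|^{1/2}$, this gives $u^Tu\le u^TAu$. Walk-summability forces $u=0$, and then $y=0$. So there are no solutions at infinity, and eqs.(3) have finitely many solutions.

**Step 2: a real solution for each generalized loop.** Rescaling the coordinates and changing the signs of the $s_e$ do not affect eqs.(3). Using the Perron vector of $A$, we may assume

$$s_e>0,\qquad g_i\equiv s_{i,i}-\sum_{e\ni i}s_e>0.$$

Fix a generalized loop $F$. Let $V^-$ be the set of nodes it touches, and $V^+$ the set of other nodes. Call an edge *inner* if both ends lie in $V^-$, and *outer* otherwise.

Take positive unknowns $x_j$ for $j\in V^-$ and $x_e$ for outer $e$. Put $v_j=-x_j/g_j$ and $q_e=s_ex_e$. Define $\xi_{i,e}$ for $e\ni i$ as follows.

- For $i\in V^+$, obtain $v_i$ and $\xi_{i,e}$ from Lemma 3, applied to $g_i$ and $(q_e)_{e\ni i}$.
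- For $j\in V^-$ and outer $e$, put $\xi_{j,e}=\frac12\big(1-\sqrt{1-4q_ev_j}\big)<0$.
- For inner $e=\{ij\}$, put $y_e=\frac12\big(-1\pm\sqrt{1+4s_e^2v_iv_j}\big)$, with the minus sign exactly when $e\in F$. Put $\xi_{i,e}=s_ev_i-y_e$ at each end.

Consider the continuous vector field

$$\Psi_e=x_e+\xi_{i,e}+\xi_{j,e}-1\quad(e=\{ij\}\text{ outer}),\qquad \Psi_j=1+x_j-\sum_{e\ni j}\xi_{j,e}\quad(j\in V^-)$$

on the simplex where every coordinate is at least $\delta$ and the coordinates sum to at most $2|B|+1$. For small $\delta>0$ it points strictly outward on every facet:

- If $x_e=\delta$, then $\Psi_e\le-1+O(\sqrt\delta)$ by Lemma 3(a).
- If $x_j=\delta$, then $\Psi_j=1-\deg_F(j)+O(\delta)<0$, because $\deg_F(j)\geq2$.
- In the sum of all components, the terms $\xi_{j,e}$ with $j\in V^-$ and $e$ outer cancel. Each $i\in V^+$ contributes $\sum_e\xi_{i,e}>0$. An inner edge satisfies $\xi_{i,e}+\xi_{j,e}\le2$, since $\sqrt{1+4s_e^2v_iv_j}\le1+s_e|v_i+v_j|$. Hence $\sum\Psi\ge\sum x-2|B|$, which is positive on the last facet.

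By Brouwer's theorem, $\Psi$ has a zero. At this zero, define for each outer edge

$$y_e=\frac{\xi_{i,e}\xi_{j,e}}{x_e},\qquad\text{so that}\qquad1+y_e=\frac{(1-\xi_{i,e})(1-\xi_{j,e})}{x_e}.\tag{13}$$

At both ends we have $\xi_{i,e}(1-\xi_{i,e})=s_ex_ev_i$. Together with $x_e=1-\xi_{i,e}-\xi_{j,e}$, this gives

$$y_e(1+y_e)=s_e^2v_iv_j,\qquad \xi_{i,e}=s_ev_i-y_e.$$

These identities hold on inner edges by definition. Finally, $g_iv_i+\sum_e\xi_{i,e}=1$ at every node, which is the node equation in (2). So $(v,y)$ is a real solution of eqs.(2).

**Step 3: it is a fixed point for almost every $(g,s)$.** Suppose that $v_i=0$. Then $i\in V^+$, and Lemma 3(c) gives

$$g_i=q_e-\sum_{h\ni i,\,h\ne e}q_h\quad\text{for some }e\ni i.\tag{14}$$

For each edge $h=\{ik\}$, the number $q_h=s_h(1+2y_h)-s_h^2(v_i+v_k)$ is determined by $s$ and $(v,y)$.

Fix all parameters except $g_i$. The solutions of eqs.(2) with $v_i=0$ do not depend on $g_i$, and they are finite in number by Step 1. So eq.(14) can hold for only finitely many $g_i$. The set of parameters admitting such a solution is semialgebraic, and by Fubini's theorem it has measure zero.

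**Step 4: its label is $F$.** An inner edge has $y_e<-1$ exactly when it lies in $F$. By eq.(13), an outer edge with $y_e<-1$ has an end $i$ with $\xi_{i,e}>1$. This end lies in $V^+$, and we assign the edge to it. By Lemma 3(b), each node receives at most one edge.

Suppose that the label contains a nonempty set $C$ of edges besides those of $F$. Let $W$ be the set of nodes of $V^+$ touched by $C$. The assignment gives $|C|\le|W|$. On the other hand, $\deg_C(i)\ge2$ for every $i\in W$. Hence $|C|=|W|$, both ends of every edge of $C$ lie in $W$, and every node of $W$ receives an edge of $C$.

By Lemma 3(b), each $i\in W$ has $v_i<0$, and $\xi_{i,e}<0$ for $e\notin C$. Eqs.(12) then give $\sum_{e\in C,\,e\ni i}\xi_{i,e}>1$. Summing over $W$, we obtain

$$|W|<\sum_{e=\{ij\}\in C}(\xi_{i,e}+\xi_{j,e})=\sum_{e\in C}(1-x_e)<|C|,$$

a contradiction.

**Step 5: all walk-summable models.** By Steps 2–4, a dense set of walk-summable $\tau$ lies in $U$ and has $N$ real fixed points with distinct labels. By Lemma 1(a), these parameters have no other fixed points.

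Now let $y^0$ be a complex fixed point of any walk-summable model. It is isolated by Step 1. Let $m\geq1$ be its multiplicity. Along a sequence of parameters in the dense set tending to the given one, $m$ distinct solutions tend to $y^0$. They eventually have all $L_i\ne0$, so they are real. Hence $y^0$ is real.

Since $y_e^0\ne-1$ for every $e$, these solutions eventually all have the label of $y^0$. Therefore $m=1$, and $y^0$ is nondegenerate by Lemma 2. The same approximation shows that two distinct fixed points cannot share a label. Assertion 3 now follows from the count in Lemma 1(a).

**Step 6: the converse.** Suppose that all degrees are at least two and all $y_e<-1$. Then all $L_i<0$. Put $u_i=|L_i|^{1/2}$. Eqs.(3) give $|y_e|>\frac12+\sqrt{\tau_e}\,u_iu_j$, so

$$u_i^2=\sum_{e\ni i}|y_e|-1>u_i(Au)_i.$$

Thus $Au<u$ for a positive vector $u$, and $S$ is walk-summable. ∎

### A.4 Proof of Theorem 3

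Both sides of eq.(5) change by the same factor when the coordinates are rescaled. We may therefore take $S=I-R$, where $R$ has zero diagonal and $R_e=-s_e$. Then $v_i=L_i$ and $\tau_e=R_e^2$. Define the polynomial

$$Q(y)=\sum_{T\text{ even}}\ \prod_{e\notin T}(1+y_e)\prod_{e\in T}R_e\prod_iL_i^{\deg_T(i)/2}.$$

Each of its terms has degree $|B|$. At a fixed point, $Q=\mathcal I\prod_e(1+y_e)$. So by eqs.(4) and (6), the corresponding term of eq.(5) is $Q/\det(\partial f/\partial y)$.

Next consider a solution of eqs.(3) with $L_i=0$. Every edge at $i$ has $y_e\in\{0,-1\}$, and one has $y_e=-1$. Each term of $Q$ contains either $L_i$ or this factor $1+y_e$. Hence $Q=0$ there. For $\tau\in U$, the right side of eq.(5) is consequently

$$\Sigma=\sum_{f(y)=0}\frac{Q(y)}{\det(\partial f/\partial y)},$$

which is a rational function of $R$.

We compute it for small $R$. By the multidimensional residue formula [12, Chapter 5], the term of $y^F$ is the integral of $(2\pi\mathrm i)^{-|B|}Q\,dy/\prod_ef_e$ over the torus $|y_e+\mathbf 1_F(e)|=\frac14$.

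No $f_e$ vanishes on the product of the regions $\{|y|\le2,\ |y|\ge\frac14,\ |1+y|\ge\frac14\}$. By Cauchy's theorem in each variable, the sum over $F\subset B$ is the integral over the torus $|y_e|=2$. For small $R$, no $f_e$ vanishes on any torus $|y_e|=\varrho$ with $\varrho\ge2$. Letting $\varrho\to\infty$ leaves only the terms of highest degree. With $\ell_i=\sum_{e\ni i}y_e$, we obtain

$$\Sigma=\operatorname{CT}\Bigg[\sum_{T\text{ even}}\prod_{e\in T}\frac{R_e}{y_e}\prod_i\ell_i^{\deg_T(i)/2}\prod_{e=\{ij\}\in B}\Big(1-\frac{R_e^2\ell_i\ell_j}{y_e^2}\Big)^{-1}\Bigg],$$

where CT is the average over the unit torus.

Expand the geometric series with indices $n_e$. Put $k_e=2n_e+\mathbf 1_T(e)$ and $m_i=\frac12\sum_{e\ni i}k_e$. Every nonnegative integer vector $k$ with all $m_i$ integral occurs exactly once. Hence

$$\Sigma=\sum_k\operatorname{CT}\Big[\prod_e(R_e/y_e)^{k_e}\prod_i\ell_i^{m_i}\Big].$$

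In the multinomial expansion of $\ell_i^{m_i}$, let $k_{ij}$ be the exponent of $y_{\{ij\}}$. The constant term requires $k_{ij}+k_{ji}=k_{\{ij\}}$. Therefore

$$\Sigma=\sum_{(k_{ij})}\ \prod_i\Big(m_i!\prod_{j\in\mathcal N_i}\frac{R_{ij}^{k_{ij}}}{k_{ij}!}\Big),\tag{15}$$

where the sum runs over all nonnegative integer arrays with $\sum_jk_{ij}=\sum_jk_{ji}=m_i$ for every $i$.

MacMahon's master theorem [13] states that $1/\det(I-R)$ is the sum, over all nonnegative integer vectors $m$, of the coefficient of $\prod_ix_i^{m_i}$ in $\prod_i(\sum_jR_{ij}x_j)^{m_i}$. This sum is exactly eq.(15). Thus $\Sigma=1/\det S$ for small $R$, and by rationality for all $\tau\in U$.

If $S$ has $N$ nondegenerate fixed points, they continue to the $N$ fixed points of nearby generic matrices. Eq.(5) follows for $S$ by continuity.

Finally, multiply $R$ by $s\to0$. On the branch $y^F$ we have $\det(\partial f/\partial y)\to(-1)^{|F|}$. For $e=\{ij\}\in F$ we also have

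$$1+y_e\sim-s^2R_e^2(1-\deg_F(i))(1-\deg_F(j))<0,$$

so this branch has label $F$. In every term of $Q$, each edge of $F$ contributes either $sR_e$ or $1+y_e=O(s^2)$. Hence the term with label $F$ is $O(s^{|F|})$. ∎
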